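\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Jia's Estimates for the Low Rank\\
Approximations and Ritz Values in LSQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ steps, the Lanczos bidiagonalization underlying LSQR yields a rank $k$
approximation to the matrix $A$ of a discrete ill-posed problem. Jia estimated
its 2-norm error for severely, moderately and mildly ill-posed problems. We give
a short, self-contained proof of his theorem. As in his work, the singular
values $\sigma_i$ of $A$ are simple, and the right-hand side $b$ has a nonzero
component along each corresponding left singular vector. The decay is either
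geometric, $\sigma_{i+1}\le\sigma_i/\rho$ with $\rho>1$, or polynomial,
$\sigma_i=\zeta i^{-\alpha}$ with $\alpha>\frac12$. The proof applies the
Cauchy--Schwarz inequality to a vector orthogonal to the Krylov subspace and then
bounds a sum of Lagrange coefficients. It needs neither subspace angles nor a
model for the Fourier coefficients of $b$. The bounds obtained are slightly
stronger than the original ones and take the same form before and after the noise
transition point. Sufficient conditions for a near best rank $k$ approximation,
and for the Ritz values to approximate the large singular values in natural
order, follow in a few lines.
\end{abstract}

\section{Introduction}\label{intro}

We study LSQR, in exact arithmetic, for the linear discrete ill-posed problem
\begin{equation}\label{problem}
  \min_{x\in\mathbb{R}^n}\|Ax-b\|,\qquad
  A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,\quad m\ge n,
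\end{equation}
where $\|\cdot\|$ is the 2-norm and $b=b_{true}+e$ contains a noise $e$. Let
$A=\sum_{i=1}^n\sigma_iu_iv_i^T$ be the singular value decomposition (SVD) of
$A$. Following Jia \cite{jia18b}, we assume throughout that
\begin{equation}\label{standing}
  \sigma_1>\sigma_2>\cdots>\sigma_n>0,\qquad
  c_i:=u_i^Tb\ne0,\quad i=1,2,\ldots,n.
\end{equation}
The second condition holds almost surely when $e$ is a Gaussian white noise.

The Fourier coefficients of the exact data are often modeled by
$|u_i^Tb_{true}|=\sigma_i^{1+\beta}$ with $\beta>0$, a form of the discrete
Picard condition \cite{hansen98}. They then dominate the noise up to an index
$k_0$, called the transition point. The truncated SVD method regularizes
\eqref{problem} by replacing $A$ with a best rank $k$ approximation, whose error
is $\sigma_{k+1}$. LSQR \cite{paige82} in effect uses a much cheaper rank $k$
approximation, generated by Lanczos bidiagonalization. To compare the two methods
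one wants to know how far its error $\gamma_k$ can exceed $\sigma_{k+1}$, and
whether its nonzero singular values, the Ritz values, are close to
$\sigma_1,\ldots,\sigma_k$.

The main theorem of \cite{jia18b}, recalled below as Theorem~\ref{jia}, bounds
$\gamma_k/\sigma_{k+1}$ for geometrically and polynomially decaying singular
values. The results there on the Ritz values are derived from it. Its proof has
three stages. First, the Krylov subspace is written as the graph of a matrix
$\Delta_k$ built from a Vandermonde inverse, and $\Delta_k$ is majorized by a
rank one matrix; this comes from \cite{huangjia,jia18a}. Second, a scaled version
of $\Delta_k$ is estimated in four cases, according to the type of decay and to
whether $k\le k_0$. This stage relies on the idealization
$|c_i|=\sigma_i^{1+\beta}$ for $i\le k_0$ \cite[(3.8)]{jia18b}. Third, the
orthogonal projector onto the Krylov subspace is expanded in terms of $\Delta_k$.
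The third stage could be replaced by the structural bound of Halko, Martinsson
and Tropp \cite[Theorem 9.1]{hmt}, or by its refinement due to Diouane, G\"urol,
Scotto Di Perrotolo and Vasseur \cite[Theorem 3.8]{diouane}, but the first two
stages would remain.

In this paper all three stages are replaced by two scalar arguments. The error
$\gamma_k$ equals $\|Ax\|$ for some unit vector $x$ orthogonal to the Krylov
subspace, and this orthogonality expresses the first $k$ coordinates of $x$
through the others. That gives Lemma~\ref{key}, valid under \eqref{standing}
alone. The lemma leaves a weighted sum of squared Lagrange coefficients, which
depends only on the singular values and which we bound directly for each of the
two types of decay. Since $b$ does not enter this sum, the idealization and the
cases involving $k_0$ disappear.

Two ingredients are borrowed. The use of the Lagrange polynomials at
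$\sigma_1^2,\ldots,\sigma_k^2$, bounded by their values at zero, is taken from
Jia \cite[proof of Theorem 4.2]{jia18a}. Such polynomials are classical in the
analysis of the Lanczos method; see Saad \cite{saad80} and, for low rank
approximation, Meyer, Musco and Musco \cite{mmm}. The device of subtracting
$\sigma_{k+1}^2$ from the leading squared singular values appears in
\cite[Theorem 3.8]{diouane}, and Lemma~\ref{key} can also be obtained by
combining these two sources. Our contribution is its direct proof, together with
the observation that the weights created by the subtraction yield Jia's constants
with no model for $b$. The only outside results used in our proofs are the
Eckart--Young theorem and Weyl's inequality.

Section~\ref{lsqr} fixes the notation and states Jia's theorem.
Section~\ref{rankapp} proves it in a stronger form and deduces a condition for
near best approximation. Section~\ref{ritz} treats the Ritz values, and
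Section~\ref{concl} concludes. Empty products equal one and empty sums equal zero.

\section{The LSQR algorithm and Jia's estimates}\label{lsqr}

Fix $k$ with $1\le k\le n-1$. Lanczos bidiagonalization started with $b$ produces
matrices $Q_k\in\mathbb{R}^{n\times k}$ and
$P_{k+1}\in\mathbb{R}^{m\times(k+1)}$ with orthonormal columns, and a lower
bidiagonal $B_k\in\mathbb{R}^{(k+1)\times k}$, such that
\begin{equation}\label{bidiag}
  AQ_k=P_{k+1}B_k .
\end{equation}
By \eqref{standing} the process does not break down. The columns of $Q_k$ span
the Krylov subspace
\begin{equation}\label{krylov}
  \mathcal{K}_k=\{p(A^TA)A^Tb:\ \deg p<k\}
  =\Big\{\sum_{i=1}^n\sigma_ic_i\,p(\sigma_i^2)\,v_i:\ \deg p<k\Big\},
\end{equation}
over which the $k$th LSQR iterate minimizes $\|Ax-b\|$. The Ritz values
$\theta_1^{(k)}\ge\cdots\ge\theta_k^{(k)}$ are the singular values of $B_k$. By
\eqref{bidiag}, the error of the rank $k$ approximation $P_{k+1}B_kQ_k^T$ is
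\begin{equation}\label{gamma}
  \gamma_k:=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|
  =\max_{x\perp\mathcal{K}_k,\ \|x\|=1}\|Ax\|.
\end{equation}
The Eckart--Young theorem gives $\gamma_k\ge\sigma_{k+1}$, so we may define
$\eta_k\ge0$ by
\begin{equation}\label{eta}
  \gamma_k=\sqrt{1+\eta_k^2}\;\sigma_{k+1}.
\end{equation}
The estimates for $\eta_k$ involve the quantities
\begin{equation}\label{defs}
  \omega_k=\frac{\max_{i>k}|c_i|}{\min_{j\le k}|c_j|},\qquad
  \ell_j=\prod_{i=1,\,i\ne j}^k\Big|1-\frac{\sigma_j^2}{\sigma_i^2}\Big|^{-1}
  \quad(1\le j\le k),\qquad
  \ell_{\max}=\max_{j\le k}\ell_j .
\end{equation}
In \cite{jia18b}, $\ell_j$ and $\ell_{\max}$ are written $|L_j^{(k)}(0)|$ and
$|L_{k_1}^{(k)}(0)|$. In our notation the main theorem there reads as follows. It
is quoted for comparison only.

\begin{theorem}[{\cite[Theorem 3.2]{jia18b}}]\label{jia}
For severely ill-posed problems, $\sigma_i=\mathcal{O}(\rho^{-i})$,
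\[
  \eta_k\le\xi_k\,\omega_k\big(1+\mathcal{O}(\rho^{-2})\big)\times
  \begin{cases}1,&k\le k_0,\\ \sqrt{k-k_0+1},&k>k_0.\end{cases}
\]
For moderately or mildly ill-posed problems, $\sigma_i=\zeta i^{-\alpha}$ with
$\alpha>\frac12$,
\[
  \eta_k\le\xi_k\frac{\sigma_k}{\sigma_{k+1}}\,\omega_k\times
  \begin{cases}
  \sqrt{\frac1{2\alpha-1}},&k=1,\\[3pt]
  \sqrt{\frac{k^2}{4\alpha^2-1}+\frac{k}{2\alpha-1}}\;\ell_{\max},&1<k\le k_0,\\[3pt]
  \sqrt{\frac{kk_0}{4\alpha^2-1}+\frac{k(k-k_0+1)}{2\alpha-1}}\;\ell_{\max},&k>k_0.
  \end{cases}
\]
Here $\xi_k\in[1,\sqrt5/2]$ is a factor determined by $\Delta_k$.
\end{theorem}

The hypothesis $\sigma_i=\mathcal{O}(\rho^{-i})$ is used in \cite{jia18b} as a
statement about the ratios $\sigma_{i+1}/\sigma_i$, and we state it in that form.
Remark~\ref{ratio} shows that an upper bound on the $\sigma_i$ alone would not
suffice.

\section{The rank $k$ approximation $P_{k+1}B_kQ_k^T$ to $A$}\label{rankapp}

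We begin with an inequality that requires no decay of the singular values.

\begin{lemma}\label{key}
Under \eqref{standing}, for $1\le k\le n-1$,
\begin{equation}\label{keybound}
  \gamma_k^2-\sigma_{k+1}^2\le\omega_k^2\,S_kT_k,\qquad\text{where}\quad
  S_k=\sum_{j=1}^k\Big(1-\frac{\sigma_{k+1}^2}{\sigma_j^2}\Big)\ell_j^2,\quad
  T_k=\sum_{i=k+1}^n\sigma_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=\sum_ix_iv_i$ be a unit vector attaining the maximum in \eqref{gamma}. By
\eqref{krylov}, $\sum_i\sigma_ic_ip(\sigma_i^2)x_i=0$ whenever $\deg p<k$. For
$j\le k$, take $p$ to be the Lagrange polynomial
$L_j(\lambda)=\prod_{i\le k,\,i\ne j}(\sigma_i^2-\lambda)/(\sigma_i^2-\sigma_j^2)$.
This gives
\[
  \sigma_jc_jx_j=-\sum_{i>k}\sigma_ic_iL_j(\sigma_i^2)\,x_i .
\]
On $[0,\sigma_k^2]$ every factor of $L_j$ is largest in modulus at zero, so
$|L_j(\sigma_i^2)|\le|L_j(0)|=\ell_j$ for $i>k$. The Cauchy--Schwarz inequality
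now yields $\sigma_j^2x_j^2\le\omega_k^2\ell_j^2T_k$. Therefore
\[
  \gamma_k^2-\sigma_{k+1}^2=\sum_{i=1}^n(\sigma_i^2-\sigma_{k+1}^2)x_i^2
  \le\sum_{j=1}^k\Big(1-\frac{\sigma_{k+1}^2}{\sigma_j^2}\Big)\sigma_j^2x_j^2
  \le\omega_k^2S_kT_k .\qedhere
\]
\end{proof}

The main theorem follows by bounding $S_k$ and $T_k$.

\begin{theorem}\label{main}
Assume \eqref{standing} and let $1\le k\le n-1$. Then
$\sigma_{k+1}\le\gamma_k=\sqrt{1+\eta_k^2}\,\sigma_{k+1}$, where $\eta_k$
satisfies the following bounds.

{\rm(i)} If $\rho>1$ and $\sigma_{i+1}\le\sigma_i/\rho$ for all $i<n$, then
\begin{equation}\label{severe}
  \eta_k\le C_\rho\,\omega_k
\end{equation}
with a constant $C_\rho$ that depends only on $\rho$. For $\rho>\sqrt2$,
\begin{equation}\label{crho}
  C_\rho\le\Big(\frac{\rho^2-1}{\rho^2-2}\Big)^{3/2}=1+\mathcal{O}(\rho^{-2}).
\end{equation}

{\rm(ii)} If $\sigma_i=\zeta i^{-\alpha}$ for all $i$, with $\zeta>0$ and
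$\alpha>\frac12$, then
\begin{equation}\label{moderate}
  \eta_k\le\frac{\sigma_k}{\sigma_{k+1}}\,\omega_k\times
  \begin{cases}
  \sqrt{\frac1{2\alpha-1}},&k=1,\\[3pt]
  \sqrt{\frac{k^2}{4\alpha^2-1}+\frac{k}{2\alpha-1}}\;\ell_{\max},&k>1.
  \end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eta} and Lemma~\ref{key},
$\eta_k^2\le\omega_k^2S_kT_k/\sigma_{k+1}^2$.

(i) We have $T_k\le\sigma_{k+1}^2/(1-\rho^{-2})$. The $i$th factor of $\ell_j$ is
at most $(1-\rho^{-2(j-i)})^{-1}$ for $i<j$, and at most
$(\rho^{2(i-j)}-1)^{-1}$ for $i>j$. Since $S_k\le\sum_j\ell_j^2$, we obtain
\eqref{severe} with
\[
  C_\rho^2=\frac1{1-\rho^{-2}}\cdot\prod_{r\ge1}(1-\rho^{-2r})^{-2}\cdot
  \sum_{d\ge0}\ \prod_{r=1}^d(\rho^{2r}-1)^{-2},
\]
where $d$ stands for $k-j$. The product and the series converge for every
$\rho>1$. For $\rho>\sqrt2$, put
$\delta=\sum_{r\ge1}\rho^{-2r}=1/(\rho^2-1)<1$. The three factors of $C_\rho^2$
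are at most $1+\delta$, $(1-\delta)^{-2}$ and $(1-\delta^2)^{-1}$, respectively.
Thus $C_\rho^2\le(1-\delta)^{-3}$, which is \eqref{crho}.

(ii) Put $s=2\alpha$ and $t_j=(j/k)^s$ for $0\le j\le k$. We have
$T_k\le\zeta^2\int_k^\infty y^{-s}dy=\sigma_k^2k/(s-1)$. As $S_1\le1$, this
settles $k=1$. For $k>1$ it remains to show that
\begin{equation}\label{sk}
  S_k\le\Big(1+\frac{k}{s+1}\Big)\ell_{\max}^2 .
\end{equation}
Here $\ell_j=\prod_{i\le k,\,i\ne j}|1-(i/j)^s|^{-1}$. Let $j<k$. The fraction
$(i+1)/(j+1)$ lies between $i/j$ and $1$, so the $(i+1)$st factor of $\ell_{j+1}$
is at least the $i$th factor of $\ell_j$. This pairs all the factors except the
first one of $\ell_{j+1}$, which exceeds $1$, and the last one of $\ell_j$, which
equals $t_j/(1-t_j)$. Hence
\begin{equation}\label{shift}
  (1-t_j)\,\ell_j\le t_j\,\ell_{j+1},\qquad 1\le j<k .
\end{equation}
For $j\le k$ we have $j/(k+1)\ge(j-1)/k$, so the $j$th weight in $S_k$ is at most
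$1-t_{j-1}=(1-t_j)+(t_j-t_{j-1})$. Using \eqref{shift}, $t_0=0$ and $t_k=1$, we
find
\[
  S_k\le\sum_{j<k}t_j\ell_j\ell_{j+1}+\sum_{j\le k}(t_j-t_{j-1})\ell_j^2
  \le\Big(\sum_{j<k}t_j+1\Big)\ell_{\max}^2 .
\]
Finally $\sum_{j<k}t_j\le k\int_0^1y^sdy=k/(s+1)$, which proves \eqref{sk}.
\end{proof}

\begin{remark}
Theorem~\ref{main} implies every case of Theorem~\ref{jia}, whatever the value of
$k_0$. For $k\le k_0$ the bounds are Jia's with $\xi_k\ge1$ replaced by $1$. For
$k>k_0$ the factor $\sqrt{k-k_0+1}$ is absent from \eqref{severe}, and Jia's
radicand exceeds the one in \eqref{moderate} by
$2\alpha k(k-k_0)/(4\alpha^2-1)$. The bounds hold for the actual noisy
coefficients $c_i$, with no idealization.
\end{remark}

\begin{remark}\label{ratio}
Part (i) includes the model $\sigma_i=\zeta\rho^{-i}$. More generally, suppose
that $\sigma_{i+1}/\sigma_i\le\kappa/\rho$ with a fixed $\kappa$, as happens when
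$\sigma_i\rho^i$ stays between two fixed positive constants. For $\rho>\kappa$ we
apply (i) with $\rho/\kappa$, and the constant is again
$1+\mathcal{O}(\rho^{-2})$. Some separation of the $\sigma_i$ is necessary. Take
$n=3$ and $k=2$, fix $\sigma_2$, $\sigma_3$ and the $c_i$, and let
$\sigma_1\downarrow\sigma_2$. Choosing $p(\lambda)=\lambda-\sigma_2^2$ in the
proof of Lemma~\ref{key} shows that $x_3\to0$. Hence $\gamma_2\to\sigma_2$,
however small $\omega_2$ is.
\end{remark}

\begin{remark}\label{sharp}
For $n=2$, $k=1$ and $\sigma_1=\rho\sigma_2$, the vector $x$ is parallel to
$\sigma_2c_2v_1-\sigma_1c_1v_2$, and
$\eta_1^2=\omega_1^2(\rho^2-1)/(\rho^2+\omega_1^2)$. So the leading term $1$ in
\eqref{crho} cannot be lowered. By contrast, \eqref{moderate} shares a limitation
with Jia's bound: for fixed $\alpha$ the factor
$\ell_{\max}\ge\ell_k\ge\exp(\sum_{j<k}t_j)$ grows exponentially with $k$.
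\end{remark}

Jia calls $P_{k+1}B_kQ_k^T$ a \emph{near best} rank $k$ approximation to $A$ if
$\gamma_k<(\sigma_k+\sigma_{k+1})/2$. The next result corresponds to
\cite[Theorem 3.3]{jia18b}.

\begin{theorem}\label{near}
Assume \eqref{standing} and let $1\le k\le n-1$. Then $P_{k+1}B_kQ_k^T$ is a near
best rank $k$ approximation to $A$ if and only if
\begin{equation}\label{nearcond}
  2\sqrt{1+\eta_k^2}-1<\frac{\sigma_k}{\sigma_{k+1}},
\end{equation}
where the right-hand side equals $\big(\frac{k+1}{k}\big)^\alpha$ when
$\sigma_i=\zeta i^{-\alpha}$. Condition \eqref{nearcond} holds if
\begin{equation}\label{geo}
  \rho\ge2,\qquad \sigma_{i+1}\le\sigma_i/\rho\quad(1\le i<n),\qquad
  \omega_k\le\rho/4 .
\end{equation}
\end{theorem}

\begin{proof}
The equivalence is immediate from \eqref{eta}. Under \eqref{geo}, the estimate
\eqref{crho} gives $C_\rho^2\le27/8<4$, and so
\begin{equation}\label{etageo}
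  \eta_k^2<\rho^2/4 .
\end{equation}
Then $4(1+\eta_k^2)<4+\rho^2\le(1+\rho)^2\le(1+\sigma_k/\sigma_{k+1})^2$.
\end{proof}

\begin{remark}\label{omega}
The threshold $\rho>2$ in \cite{jia18b} is derived for $k\le k_0$ from the
approximation $\omega_k\approx\rho^{-1-\beta}$ \cite[(3.9)]{jia18b}, with higher
order terms dropped. In \eqref{geo} this approximation is replaced by an explicit
hypothesis. It is a weaker requirement, since $\rho^{-1-\beta}<\rho/4$ for
$\rho\ge2$. Some restriction on $\omega_k$ is needed: in Remark~\ref{sharp},
$\gamma_1\to\sigma_1$ as $\omega_1\to\infty$.
\end{remark}

\section{The approximation properties of the Ritz values}\label{ritz}

We now pass from $\gamma_k$ to the Ritz values. Working with $AA^T$ in place of
$A$ shortens the argument for \cite[Theorem 4.1]{jia18b} and relaxes its
conditions.

\begin{theorem}\label{ritzthm}
Assume \eqref{standing} and let $1\le k\le n-1$. Then
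\begin{equation}\label{ritzerr}
  0<\sigma_i-\theta_i^{(k)}\le\sqrt{\sigma_i^2-(\theta_i^{(k)})^2}
  \le\sqrt{1+\eta_k^2}\;\sigma_{k+1},\qquad i=1,2,\ldots,k.
\end{equation}
Suppose in addition that either \eqref{geo} holds, or
$\sigma_i=\zeta i^{-\alpha}$ for all $i$ and
\begin{equation}\label{poly}
  2+\eta_k^2<\Big(\frac{k+1}{k}\Big)^{2\alpha}.
\end{equation}
Then the Ritz values approximate the large singular values in natural order:
\begin{equation}\label{interlace}
  \sigma_{i+1}<\theta_i^{(k)}<\sigma_i,\qquad i=1,2,\ldots,k.
\end{equation}
\end{theorem}

\begin{proof}
Write $\theta_i=\theta_i^{(k)}$. By \eqref{bidiag}, $\mathcal{K}_k$ has an
$i$-dimensional subspace on which $\|Az\|\ge\theta_i\|z\|$. This subspace
contains a unit vector $z$ orthogonal to $v_1,\ldots,v_{i-1}$. By \eqref{krylov},
at most $k-1\le n-2$ of the numbers $v_l^Tz$ vanish, so $z\ne\pm v_i$. Therefore
$\theta_i\le\|Az\|<\sigma_i$.

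Next, consider the splitting
\[
  AA^T=(AQ_k)(AQ_k)^T+A(I-Q_kQ_k^T)A^T .
\]
The first term has $i$th largest eigenvalue $\theta_i^2$, and the second has norm
$\gamma_k^2$. By Weyl's inequality, adding a symmetric matrix $E$ to a symmetric
matrix moves each ordered eigenvalue by at most $\|E\|$. Thus
$\sigma_i^2-\theta_i^2\le\gamma_k^2$. Together with
$(\sigma_i-\theta_i)^2\le\sigma_i^2-\theta_i^2$, this proves \eqref{ritzerr}.

For \eqref{interlace} it now suffices to check that
$\gamma_k^2<\sigma_i^2-\sigma_{i+1}^2$ for $i\le k$. Under \eqref{geo}, the bound
\eqref{etageo} gives
\[
  \gamma_k^2<(1+\rho^2/4)\sigma_{k+1}^2\le(\rho^2-1)\sigma_{i+1}^2
  \le\sigma_i^2-\sigma_{i+1}^2 .
\]
Condition \eqref{poly} says that $\gamma_k^2<\sigma_k^2-\sigma_{k+1}^2$, and the
gaps $\sigma_i^2-\sigma_{i+1}^2$ decrease with $i$ because
$y\mapsto y^{-2\alpha}$ is convex.
\end{proof}

\begin{remark}
The conditions in \cite[Theorem 4.1]{jia18b} are $\rho\ge1+\sqrt2$, again with
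$\omega_k\approx\rho^{-1-\beta}$, and
$1+\sqrt{1+\eta_k^2}<\big(\frac{k+1}{k}\big)^\alpha$. The first is covered by
\eqref{geo}, as explained in Remark~\ref{omega}. Squaring the second gives
\eqref{poly}. Both \eqref{nearcond} and \eqref{poly} remain sufficient when
$\eta_k$ is replaced by any upper bound for it, such as \eqref{moderate}.
\end{remark}

\section{Conclusions}\label{concl}

Under \eqref{standing}, Jia's estimates for the rank $k$ approximations in LSQR
follow from one orthogonality relation and an elementary bound on a sum of
Lagrange coefficients. For $\sigma_{i+1}\le\sigma_i/\rho$ and for
$\sigma_i=\zeta i^{-\alpha}$ with $\alpha>\frac12$, the resulting bounds hold for
all $k<n$ and depend on $b$ only through $\omega_k$. They lead to explicit
sufficient conditions for near best approximation and for the interlacing
\eqref{interlace}. We have not addressed the conjecture in \cite{jia18b} that,
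under the discrete Picard condition, the best LSQR iterate is always as accurate
as the best truncated SVD solution.

\begin{thebibliography}{9}

\bibitem{diouane}
Y.~Diouane, S.~G\"urol, A.~Scotto Di Perrotolo, and X.~Vasseur,
\emph{A general error analysis for randomized low-rank approximation methods},
arXiv:2206.08793, 2022.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with
randomness: Probabilistic algorithms for constructing approximate matrix
decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{hansen98}
P.~C. Hansen, \emph{Rank-Deficient and Discrete Ill-Posed Problems: Numerical
Aspects of Linear Inversion}, SIAM, Philadelphia, PA, 1998.

\bibitem{huangjia}
Y.~Huang and Z.~Jia, \emph{Some results on the regularization of LSQR for
large-scale discrete ill-posed problems}, Sci. China Math., 60 (2017),
pp.~701--718.

\bibitem{jia18a}
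Z.~Jia, \emph{Approximation accuracy of the Krylov subspaces for linear discrete
ill-posed problems}, arXiv:1805.10132, 2018.

\bibitem{jia18b}
Z.~Jia, \emph{The low rank approximations and Ritz values in LSQR for linear
discrete ill-posed problems}, arXiv:1811.03454, 2018.

\bibitem{mmm}
R.~A. Meyer, C.~Musco, and C.~Musco, \emph{On the unreasonable effectiveness of
single vector Krylov methods for low-rank approximation}, arXiv:2305.02535, 2023.

\bibitem{paige82}
C.~C. Paige and M.~A. Saunders, \emph{LSQR: An algorithm for sparse linear
equations and sparse least squares}, ACM Trans. Math. Software, 8 (1982),
pp.~43--71.

\bibitem{saad80}
Y.~Saad, \emph{On the rates of convergence of the Lanczos and the block-Lanczos
methods}, SIAM J. Numer. Anal., 17 (1980), pp.~687--706.

\end{thebibliography}

\end{document}
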